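# Exchanging the Bethe Approximation and the Quenched Average over Random Fields on Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuda, Kataoka, and Tanaka estimate the quenched average of the Bethe free energy in random fields by averaging first and applying the Bethe approximation afterward. In this paper, we ask in which direction this exchange errs, and when the error vanishes. We consider pair-wise Markov random fields with independent fields and independent Gaussian couplings. The graph is arbitrary with degrees at most $d$, the couplings have means and variances $O(1/d)$, and $d\to\infty$. We prove that, at every fixed temperature, the estimate is an asymptotic lower bound on both the averaged Bethe free energy and the exact quenched free energy. It remains a lower bound after we add an explicit nonnegative correction, whose coefficient is optimal. For nondegenerate fields of finitely many types, the estimate is asymptotically exact if and only if the total variance of the couplings is subextensive. For strong couplings on a small loop, the inequality can fail.

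## I. Introduction

Loopy belief propagation (LBP) looks for stationary points of the variational Bethe free energy of a Markov random field (MRF) [1]. When the fields are random, as in Bayesian image restoration, one would like to know the average of the minimum Bethe free energy. Yasuda, Kataoka, and Tanaka [2] proposed a message-passing estimate of this average, labeled RLBP, based on the replica cluster variation method [3]. Their construction assumes that the Bethe approximation and the average over the fields may be exchanged. They verified the result for the fully connected ferromagnet and found good numerical agreement for Gaussian couplings. Other average-case calculations were compared with single instances numerically in [4].

The exchange has an evident direction on a tree, where the Bethe approximation is exact and its free energy is convex. With frustrated couplings, the free energy is far from convex. Its minimizer may change completely with the fields, and there is no apparent reason for the average of these minimizers to have a low free energy.

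In this paper, we show that it nevertheless does, on every graph with weak independent Gaussian couplings. This class includes spin glasses at arbitrarily low fixed temperatures, on complete graphs, bipartite graphs, spread-out lattices, and regular graphs of growing degree. It follows that RLBP is a lower bound. We also determine when it is exact, assuming nondegenerate fields of finitely many types.

The closest rigorous results are of two kinds. Mean-field theorems, such as [5] for long-range random-field models and [6] for general graphs, concern couplings whose sum of squares is subextensive. They exclude spin glasses. For spin glasses on the complete graph, the Bethe free energy becomes the Thouless–Anderson–Palmer (TAP) free energy [7]. Belius [8] proved that its minimum bounds the exact free energy, and Chen, Panchenko, and Subag [9] identified the correction that makes it exact. These results compare an approximation with the exact free energy for given fields. They do not compare the two orders of the operations.

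Our proof borrows three ideas. The first is Gaussian comparison in the manner of Slepian, Chevet, Gordon, and Kahane [10], with the interpolation familiar from Guerra's bound [11]. The second is decorrelation by a weak Gaussian observation [12,13]. The third is Subag's observation that an average over nearly orthogonal states concentrates well enough to permit a union bound over their center [14,9]. The standard concentration inequalities that we use can be found in [15].

Section II defines the model and the free energies. Section III states and proves the results and treats a solvable case. Section IV applies them to image restoration, and section V discusses their limits. Three lemmas are proved in the appendices.

## II. Bethe and RLBP Free Energies in Random Fields

### A. Model Definition

Let $S_1,\dots,S_n$ take values in a finite set $\mathcal S$. On a graph with edge set $E$, consider the MRF

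$$
P(\boldsymbol S\mid \boldsymbol h)=\frac1{Z(\boldsymbol h)}\exp\Big(\sum_i\phi_i(S_i,h_i)+\sum_{\{i,j\}\in E}\psi_{ij}(S_i,S_j)\Big).
$$

Its free energy is $F(\boldsymbol h)=-\ln Z(\boldsymbol h)$. The inverse temperature is absorbed into $\phi$ and $\psi$. Given functions $g_1,\dots,g_\ell:\mathcal S\to[-1,1]$, the interactions are

$$
\psi_{ij}(S,S')=\sum_{k,l}J_{(i,k),(j,l)}\,g_k(S)g_l(S').
$$

The choice $\ell=1$, $g_1(S)=S$ gives the models simulated in [2]. Taking the $g_k$ to be indicator functions gives interaction tables with independent entries.

We write $u=(i,k)$ and $N=n\ell$. We regard $J$ as a symmetric $N\times N$ matrix, whose entry $J_{uu'}$ is zero unless the vertices of $u$ and $u'$ are adjacent. For a constant $K$ and a number $1\le d\le n$, we assume the following.

**(A1)** The couplings $J_{uu'}$, $u<u'$, are independent Gaussians with means $c_{uu'}$ and variances $\Delta_{uu'}\ge0$, where

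$$
|c_{uu'}|+\Delta_{uu'}\le K/d,\qquad \sum_{u'}\big(|c_{uu'}|+\Delta_{uu'}\big)\le K .
$$

**(A2)** The fields $h_i\sim p_i$ are independent of each other and of $J$, and $[\max_S\phi_i(S,h_i)^2]_{\boldsymbol h}\le K$.

Here $[\cdots]_{\boldsymbol h}$ is the average over the fields. The average over the couplings is denoted by $\mathbb E$. For example, (A1) holds for couplings $\mathcal N(c/d,\delta^2/d)$, with any fixed $c$ and $\delta$, on any graph with degrees at most $d$.

Constants $C$ depend only on $K$, $|\mathcal S|$, and $\ell$. The notation $o(n)$ means $n$ times a quantity that tends to zero as $d\to\infty$, uniformly over all models with these three parameters fixed.

### B. The Two Orders of the Operations

Let $H$ denote entropy and $D(\cdot\|\cdot)$ relative entropy. For beliefs $b=(b_1,\dots,b_n)$, define

$$
f_i(b_i,h_i):=\langle\phi_i(\cdot,h_i),b_i\rangle+H(b_i),
$$

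$$
W(b):=\sum_{\{i,j\}\in E}\max_{b_{ij}}\big\{\langle\psi_{ij},b_{ij}\rangle-D(b_{ij}\|b_i\otimes b_j)\big\},
$$

where $b_{ij}$ has marginals $b_i$ and $b_j$. The Bethe free energy is

$$
F_{\rm bethe}(\boldsymbol h)=-\max_b\Big\{\sum_if_i(b_i,h_i)+W(b)\Big\}.
$$

The estimate of $[F_{\rm bethe}]_{\boldsymbol h}$ in [2], denoted there by $F^{\rm LBP(RS)}_{\min}$, is

$$
F_{\rm RLBP}=-\sup_Q\Big\{\sum_is_i(Q_i)+W(Q)\Big\},
$$

$$
s_i(Q_i):=\min_\Lambda\Big\{\Big[\ln\sum_Se^{\phi_i(S,h_i)+\Lambda(S)}\Big]_{\boldsymbol h}-\langle\Lambda,Q_i\rangle\Big\}.\tag{1}
$$

It suffices to take strictly positive distributions $Q_i$, for which the minimum is attained.

We call a map $B_i$ from field values to distributions on $\mathcal S$ a *response*. Let $B_i^\Lambda(h)\propto e^{\phi_i(\cdot,h)+\Lambda}$. The minimizer in equation (1) satisfies $[B_i^\Lambda]_{\boldsymbol h}=Q_i$. For this $\Lambda$, every response with average $Q_i$ satisfies

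$$
\bar f_i(B_i):=[f_i(B_i(h_i),h_i)]_{\boldsymbol h}=s_i(Q_i)-[D(B_i\|B_i^\Lambda)]_{\boldsymbol h}.\tag{2}
$$

Therefore,

$$
F_{\rm RLBP}=-\sup_BR(B),\qquad R(B):=\sum_i\bar f_i(B_i)+W([B]_{\boldsymbol h}).
$$

## III. Exchange Inequality

### A. Main Results

For $u=(i,k)$, let $\kappa_u(B)$ be the variance of $\langle g_k,B_i(h_i)\rangle$ over the field. We define the corrected free energy

$$
F_{\rm corr}:=\inf_B\Big\{-R(B)+\tfrac14\kappa(B)^{\mathsf T}\Delta\,\kappa(B)\Big\}.\tag{3}
$$

Since $\kappa$ and $\Delta$ have nonnegative entries, $F_{\rm corr}\ge F_{\rm RLBP}$. Below, $F_\bullet$ stands for either $F_{\rm bethe}$ or $F$.

**Theorem 1.** *Under (A1) and (A2),*

$$
\mathbb E\big(F_{\rm corr}-[F_\bullet]_{\boldsymbol h}\big)_+=o(n).
$$

*In particular, $F_{\rm RLBP}\le[F_\bullet]_{\boldsymbol h}+o(n)$ with probability tending to one as $d\to\infty$.*

We call a pair $(\phi_i,p_i)$ *nondegenerate* if $\langle g_k,B_i^\Lambda(h_i)\rangle$ has positive variance for every $k$ and every $\Lambda\in\mathbb R^{\mathcal S}$. For $\ell=1$, $g_1(S)=S$, $\phi_i=h_iS$, and $|\mathcal S|\ge2$, this only requires that $h_i$ is not constant.

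**Theorem 2.** *Assume (A1) and (A2).*

*(a) For every realization of the couplings, $[F_\bullet]_{\boldsymbol h}-F_{\rm RLBP}\le C\sum_{u,u'}J_{uu'}^2$.*

*(b) Suppose that all pairs $(\phi_i,p_i)$ come from a fixed finite list of nondegenerate pairs. For every $\alpha>0$, there is a $\gamma>0$, independent of $n$, $d$, and the graph, such that $\sum_{u,u'}\Delta_{uu'}\ge\alpha n$ implies*

$$
\mathbb E\big([F_\bullet]_{\boldsymbol h}-F_{\rm RLBP}\big)\ge\gamma n-o(n).
$$

*Consequently, for such fields and along any sequence with $d\to\infty$,*

$$
\frac1n\,\mathbb E\big|[F_\bullet]_{\boldsymbol h}-F_{\rm RLBP}\big|\to0
\quad\Longleftrightarrow\quad
\frac1n\sum_{u,u'}\Delta_{uu'}\to0 .
$$

### B. Weak-coupling Form and Annealed Bound

Let $m_u(b)$ and $v_u(b)$ be the mean and variance of $g_k$ under $b_i$. Products and squares of vectors are taken entrywise. Put $\tilde J=J-c$ and

$$
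W_0(b):=\tfrac12m^{\mathsf T}Jm+\tfrac14v^{\mathsf T}\Delta v .
$$

The first lemma is the usual passage from the Bethe to the TAP free energy, in a uniform form.

**Lemma 1.** *The quantity $\omega:=\sup_b|W(b)-W_0(b)|$ satisfies $\mathbb E\,\omega\le Cnd^{-1/2}$. There is also a random variable $\Theta\ge1$ with $\mathbb E\,\Theta\le C$ such that, for all vectors $\xi,\xi'$,*

$$
|\xi^{\mathsf T}J\xi'|+|\xi^{\mathsf T}\tilde J\xi'|\le\Theta\sqrt n\,\|\xi\|_2\|\xi'\|_\infty .\tag{4}
$$

We write $R_0$ for $R$ with $W$ replaced by $W_0$.

For $\varepsilon\in(0,1)$, fix a finite set $\mathcal G$ of distributions on $\mathcal S$ that is $\varepsilon$-dense in the $\ell^1$ norm and whose entries are all at least $\varepsilon/(4|\mathcal S|)$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

**Lemma 2.** *Fix strictly positive distributions $P_i$ and a vector $\mu\in[-1,1]^N$, none depending on $J$. Put $x=m(b)-\mu$ and*

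$$
\Xi(b):=\tfrac12x^{\mathsf T}\tilde Jx-\tfrac12(x^2)^{\mathsf T}\Delta v-\tfrac14(x^2)^{\mathsf T}\Delta x^2-\sum_iD(b_i\|P_i).\tag{5}
$$

*Then*

$$
\ln\mathbb E\exp\max_{b\in\mathcal G^n}\Xi(b)\le C_\varepsilon nd^{-1/6}.
$$

The proofs are given in appendices A and B. Lemma 2 says that the energy gained by fluctuating about a fixed center is paid for by entropy and by the reaction term. In Theorem 1, the center is an average of Bethe minimizers and depends on $J$. We therefore need a bound that holds for exponentially many centers at once.

### C. Proof of Theorem 1

Fix $\varepsilon$. In this proof, $o(n)$ may depend on $\varepsilon$. For scalars, $A\approx A'$ means $|A-A'|\le\Theta\,(C\sqrt\varepsilon\,n+o(n))$. We treat $F_{\rm bethe}$ first.

**Step 1: Discretization.** Replace the vector $\phi_i(\cdot,h_i)$ by zero if its maximum norm exceeds $1/\varepsilon$, and otherwise round its entries to multiples of $\varepsilon$. Regard the rounded vector as the new field. By (A2), this changes $[F_\bullet]_{\boldsymbol h}$ by at most $C\varepsilon n$.

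A response to the new field is also a response to the old one. It has the same $\kappa$, and its value of $R$ changes by at most $C\varepsilon n$. We may therefore assume that each field takes at most $C_\varepsilon$ values, that $|\phi_i|\le C_\varepsilon$, and that $[\max_S|\phi_i|]_{\boldsymbol h}\le C$.

Put $\Phi(b,\boldsymbol h):=\sum_if_i(b_i,h_i)+W_0(b)$. Entropy is Hölder continuous with exponent $1/2$, so Lemma 1 gives

$$
-[F_{\rm bethe}]_{\boldsymbol h}\le\Big[\max_{b\in\mathcal G^n}\Phi\Big]_{\boldsymbol h}+\omega+C\Theta\sqrt\varepsilon\,n.\tag{6}
$$

**Step 2: Decorrelation.** Let $T$ be the vector of indicators of the possible values of the pairs $(h_i,b_i)$, where $b_i\in\mathcal G$ and $i=1,\dots,n$. Its dimension is $N'\le C_\varepsilon n$. Put $t=d^{-1/2}$ and $p=\prod_ip_i$. We call a law $\pi$ of $(\boldsymbol h,b)$ *admissible* if

$$
D(\pi_{\boldsymbol h}\|p)\le2tN',\qquad\|\operatorname{Cov}_\pi T\|_F^2\le3N'/t,
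$$

where $\pi_{\boldsymbol h}$ is its field marginal. This class does not depend on $J$.

For every law $\pi_0$ with field marginal $p$, there is an admissible $\pi$ with

$$
D(\pi\|\pi_0)\le2tN'.\tag{7}
$$

To see this, we follow [12,13]. Sample from $\pi_0$ and observe $\sqrt s\,T$ plus standard Gaussian noise. The mean relative entropy of the posterior with respect to $\pi_0$ is the mutual information, which is at most $sN'/2$. The expected trace of the posterior covariance starts at a value at most $N'$. Its derivative in $s$ is minus the expected squared Frobenius norm of that covariance. The latter expectation is thus at most $N'/t$ for some $s\le t$. By Markov's inequality, some posterior satisfies both required bounds.

Admissible laws have three properties. Let $\xi_u$ and $\xi'_u$ be functions of $(h_i,b_i)$ bounded by a constant, where $u=(i,k)$. Then

$$
\sum_{u,u'}\operatorname{Cov}_\pi(\xi_u,\xi'_{u'})^2\le C_\varepsilon nd^{1/2}.
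$$

First, since $\|\Delta\|_F^2+\|c\|_F^2\le Cn/d$, the Cauchy–Schwarz inequality gives

$$
E_\pi\,\xi^{\mathsf T}A\xi'=(E_\pi\xi)^{\mathsf T}A(E_\pi\xi')+o(n)\qquad\text{for }A=\Delta,\ c.\tag{8}
$$

Second, since $\Delta_{uu'}\le K/d$,

$$
\sum_{u,u'}\Delta_{uu'}\operatorname{Cov}_\pi(m_u,m_{u'})^2\le C_\varepsilon nd^{-1/2}.\tag{9}
$$

Third, suppose that changing one field changes a function $M(\boldsymbol h)$ by at most $C_\varepsilon$. The bounded-differences and entropy inequalities give

$$
\big|E_\pi M-[M]_{\boldsymbol h}\big|\le C_\varepsilon\sqrt{nD(\pi_{\boldsymbol h}\|p)}=o(n).\tag{10}
$$

**Step 3: A fixed response.** Let $B$ be a family of responses with values in $\mathcal G$. There are at most $e^{C_\varepsilon n}$ such families. Put

$$
Q=[B]_{\boldsymbol h},\qquad\mu=m(Q),\qquad V=v(Q),\qquad y_u=\langle g_k,B_i(h_i)\rangle-\mu_u .
$$

Then $[y]_{\boldsymbol h}=0$ and $[y^2]_{\boldsymbol h}=\kappa$. Define

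$$
\Xi_B(b,\boldsymbol h):=\Xi(b)+\tfrac12(xy)^{\mathsf T}\Delta(xy),\qquad M_B(\boldsymbol h):=\max_{b\in\mathcal G^n}\Xi_B(b,\boldsymbol h),
$$

where $\Xi$ is given by equation (5) with this $\mu$ and with $P_i=B_i(h_i)$.

For fixed $\boldsymbol h$, the added term amounts to shifting $\tilde J_{uu'}$ by $\Delta_{uu'}y_uy_{u'}$. The shifted Gaussian law has relative entropy $\frac14(y^2)^{\mathsf T}\Delta y^2$ with respect to the original law. The entropy inequality and Lemma 2 give

$$
\mathbb E\,M_B(\boldsymbol h)\le\tfrac14(y^2)^{\mathsf T}\Delta y^2+o(n).
$$

The matrix $\Delta$ only connects distinct vertices, whose fields are independent. Hence,

$$
\mathbb E\,[M_B]_{\boldsymbol h}\le\tfrac14\kappa^{\mathsf T}\Delta\kappa+o(n).\tag{11}
$$

Let $\Pi_B$ be the set of admissible laws for which $B_i^\pi(h_i):=E_\pi[b_i\mid h_i]$ is almost surely within $\varepsilon$ of $B_i(h_i)$ for every $i$. For $\pi\in\Pi_B$, the identities

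$$
E_\pi x=0,\qquad E_\pi(xy)=\kappa,\qquad E_\pi(v+x^2)=V\tag{12}
$$

hold up to errors of $\ell^1$ norm at most $C\varepsilon n+o(n)$. Indeed, $v_u+x_u^2=\langle(g_k-\mu_u)^2,b_i\rangle$, so all three integrands are affine in $b_i$. Replacing $b_i$ by $B_i(h_i)$ costs $C\varepsilon$ per entry. Equation (10), applied to the sum of the entries with suitable signs, then replaces $E_\pi$ by $[\cdots]_{\boldsymbol h}$.

For nonempty $\Pi_B$, define

$$
\Psi_B(J):=\sup_{\pi\in\Pi_B}\Big\{E_\pi\Xi_B-\tfrac12(E_\pi x)^{\mathsf T}\tilde J(E_\pi x)\Big\}-\tfrac14\kappa^{\mathsf T}\Delta\kappa .
$$

Changing one field changes $M_B$ by at most $C_\varepsilon$, uniformly in $J$. Thus $E_\pi\Xi_B\le[M_B]_{\boldsymbol h}+o(n)$ by equation (10). Equations (4), (11), and (12) now give

$$
\mathbb E\,\Psi_B\le C\sqrt\varepsilon\,n+o(n).
$$

**Step 4: All responses at once.** The expression in braces depends on $J$ only through

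$$
\sum_{u<u'}\tilde J_{uu'}\operatorname{Cov}_\pi(m_u,m_{u'}).\tag{13}
$$

By equation (9), $\Psi_B$ is a Lipschitz function of the underlying standard Gaussians, with squared constant at most $C_\varepsilon nd^{-1/2}$. By Gaussian concentration, the expected maximum of $|\Psi_B-\mathbb E\Psi_B|$ over $e^{C_\varepsilon n}$ responses is at most $C_\varepsilon nd^{-1/4}$. Therefore,

$$
\mathbb E\big(\max_B\Psi_B\big)_+\le C\sqrt\varepsilon\,n+o(n).\tag{14}
$$

**Step 5: Comparison of the free energies.** Fix $J$. Let $\pi_0$ be the joint law of $\boldsymbol h$ and a maximizer of $\Phi(\cdot,\boldsymbol h)$ on $\mathcal G^n$. Choose $\pi$ as in equation (7), and round $B^\pi$ to obtain a $B$ with $\pi\in\Pi_B$. The law $\pi$ is still supported on maximizers, so equation (10) gives

$$
\Big[\max_{b\in\mathcal G^n}\Phi\Big]_{\boldsymbol h}=E_\pi\Phi+o(n).\tag{15}
$$

We evaluate the terms of $\Psi_B$ at this $\pi$. By equations (4), (8), and (12), the sum (13) is

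$$
\approx E_\pi\tfrac12m^{\mathsf T}Jm-\tfrac12\mu^{\mathsf T}J\mu .
$$

The two reaction terms in equation (5) equal $\frac14v^{\mathsf T}\Delta v-\frac14(v+x^2)^{\mathsf T}\Delta(v+x^2)$. By equations (8) and (12), their expectation is

$$
\approx E_\pi\tfrac14v^{\mathsf T}\Delta v-\tfrac14V^{\mathsf T}\Delta V.
$$

In the same way, $E_\pi\frac12(xy)^{\mathsf T}\Delta(xy)\approx\frac12\kappa^{\mathsf T}\Delta\kappa$.

For the entropy terms, conditioning on $h_i$ gives

$$
E_\pi D(b_i\|B_i)=E_\pi f_i(B_i^\pi,h_i)-E_\pi f_i(b_i,h_i)+E_\pi D(B_i^\pi\|B_i).
$$

The last divergence is bounded by the corresponding $\chi^2$ divergence, which is at most $C\varepsilon$ by the choice of $\mathcal G$. Replacing $B^\pi$ by $B$ and using equation (10), we obtain

$$
-\sum_iE_\pi D(b_i\|B_i)\approx\sum_iE_\pi f_i(b_i,h_i)-\sum_i\bar f_i(B_i).
$$

Adding the four contributions yields

$$
E_\pi\Phi\le R_0(B)-\tfrac14\kappa^{\mathsf T}\Delta\kappa+\Psi_B+\Theta\,\big(C\sqrt\varepsilon\,n+o(n)\big).
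$$

The first two terms on the right sum to at most $-F_{\rm corr}+\omega$. Equations (6), (14), and (15) give

$$
\mathbb E\big(F_{\rm corr}-[F_{\rm bethe}]_{\boldsymbol h}\big)_+\le C\sqrt\varepsilon\,n+o(n).
$$

Letting $d\to\infty$ and then $\varepsilon\to0$ proves the claim for $F_{\rm bethe}$.

**Step 6: The exact free energy.** Let $b$ now range over the point masses at configurations $\boldsymbol S$. The responses still take values in $\mathcal G$. Then $v=0$ and $Z=\sum_be^{\Phi}$. A Gaussian integral gives $\mathbb E\sum_be^{\Xi(b)}=1$, which replaces Lemma 2.

Define $M_B=\ln\sum_be^{\Xi_B}$, and add the conditional entropy $H_\pi(\boldsymbol S\mid\boldsymbol h)$ inside the braces defining $\Psi_B$. The Gibbs variational principle gives $E_\pi\Xi_B+H_\pi(\boldsymbol S\mid\boldsymbol h)\le E_\pi M_B$, so steps 3 and 4 apply unchanged.

In step 5, take $\pi_0=p(\boldsymbol h)P(\boldsymbol S\mid\boldsymbol h)$. By equations (7) and (10), equation (15) is replaced by

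$$
E_\pi\Phi+H_\pi(\boldsymbol S\mid\boldsymbol h)\ge E_\pi\ln Z-D(\pi\|\pi_0)=[\ln Z]_{\boldsymbol h}+o(n).
$$

The evaluation of $\Psi_B$ is the same, with this conditional entropy added to $E_\pi\Phi$. This proves the claim for $F$. ∎

### D. Proof of Theorem 2

For part (a), we use the elementary bound

$$
0\le W(b)-\tfrac12m^{\mathsf T}Jm\le C\sum_{u,u'}J_{uu'}^2,\tag{16}
$$

derived in appendix A. Given any $B$, use $B_i(h_i)$ as trial beliefs for $F_{\rm bethe}$, or their product as a trial distribution for $F$. With $\mu=m([B]_{\boldsymbol h})$, independence of the fields gives

$$
-[F_\bullet]_{\boldsymbol h}\ge\sum_i\bar f_i(B_i)+\tfrac12\mu^{\mathsf T}J\mu\ge R(B)-C\sum_{u,u'}J_{uu'}^2 .
$$

Taking the supremum over $B$ proves (a).

For part (b), we show that a response cannot avoid the correction in equation (3) by ignoring the fields. Let $U$ be the uniform distribution on $\mathcal S$. For $\tau\in(0,1)$, put $Q_i'=(1-\tau)[B_i]_{\boldsymbol h}+\tau U$ and

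$$
G_i:=s_i(Q_i')-(1-\tau)\bar f_i(B_i)-\tau\bar f_i(U).
$$

**Lemma 3.** *We always have $G_i\ge0$. For a finite list of nondegenerate pairs and any $L>0$, there are $\tau\in(0,1)$ and $\kappa_0>0$ such that $\min_k\kappa_{(i,k)}(B)<\kappa_0$ implies $G_i\ge L\tau$.*

The proof is given in appendix C. Given $B$, let $n_0$ be the number of vertices with $\min_k\kappa_{(i,k)}<\kappa_0$.

If $n_0\le\alpha n/(4K\ell)$, then

$$
\tfrac14\kappa^{\mathsf T}\Delta\kappa\ge\tfrac14\kappa_0^2(\alpha n-2K\ell n_0)\ge\kappa_0^2\alpha n/8 .
$$

Otherwise, compare $[B]_{\boldsymbol h}$ with $Q'$. By equation (4), their values of $W_0$ differ by at most $C\Theta\tau n$. Since $|\bar f_i|\le C$, Lemma 3 gives

$$
\sup R_0-R_0(B)\ge\tau n\Big(\frac{L\alpha}{4K\ell}-C\Theta\Big).
$$

Choose $L$ so large that the bracket is at least one on the event $\Theta\le2\mathbb E\Theta$. This event has probability at least $1/2$. On it, the two cases together show that

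$$
F_{\rm corr}-F_{\rm RLBP}\ge n\min\{\tau,\kappa_0^2\alpha/8\}-2\omega .
$$

Off this event, the difference is nonnegative. Theorem 1 and Lemma 1 now give (b).

Finally, $\mathbb E\sum J_{uu'}^2=\sum\Delta_{uu'}+O(n/d)$. Part (a) and Theorem 1 give one direction of the stated equivalence. Part (b), applied along subsequences, gives the other. ∎

### E. Exactly Solvable Case – Spin Glass in Symmetric Random Fields

Let $S_i=\pm1$, $\ell=1$, $g_1(S)=S$, and $\phi_i=h_iS$.

**Corollary.** *Assume (A1) and (A2), with $c=0$ and every $p_i$ symmetric. Then*

$$
\mathbb E\Big|F_{\rm RLBP}+\sum_i[\ln2\cosh h_i]_{\boldsymbol h}+\tfrac12\sum_{\{i,j\}\in E}\Delta_{ij}\Big|=o(n).\tag{17}
$$

*Proof.* Take $\Lambda=\ln Q_i$ in equation (1). Jensen's inequality and $[\tanh h_i]_{\boldsymbol h}=0$ give

$$
s_i(Q_i)\le H(Q_i)+[\ln\cosh h_i]_{\boldsymbol h},\tag{18}
$$

with equality at $Q_i=U$. For $\mu=0$ and $P_i=U$, equation (5) becomes

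$$
\Xi(Q)=W_0(Q)-W_0(U)+\sum_i\big(H(Q_i)-\ln2\big).
$$

By Lemma 2 and equation (4), its supremum over all $Q$ has expectation at most $C\sqrt\varepsilon\,n+C_\varepsilon nd^{-1/6}$ for every $\varepsilon$. Thus $Q=U$ is optimal up to $o(n)$, and Lemma 1 gives equation (17). ∎

In this class, the RLBP free energy therefore has no spin-glass transition, whatever the graph.

The same case shows that the coefficient $1/4$ in equation (3) is optimal. Take the complete graph with $\Delta_{ij}=\delta^2/n$ and i.i.d. centered Gaussian fields of fixed positive variance. Put $\kappa_*=[\tanh^2h]_{\boldsymbol h}$. For $\delta\le1$, Chen's theorem [16] gives

$$
-\frac1n\,\mathbb E[F]_{\boldsymbol h}\to E_{h,z}\ln2\cosh(h+\delta\sqrt q\,z)+\frac{\delta^2}4(1-q)^2,
$$

where $z$ is standard Gaussian and $q=E_{h,z}\tanh^2(h+\delta\sqrt q\,z)$. Expanding in $\delta$ and using equation (17), we obtain

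$$
\lim_{n\to\infty}\frac1n\,\mathbb E\big([F]_{\boldsymbol h}-F_{\rm RLBP}\big)=\frac{\delta^2\kappa_*^2}4+O(\delta^4).\tag{19}
$$

For this model, Belius's theorem [8] states that $\ln Z\le\max_b\Phi+o(n)$ with high probability. By Lemma 1 and uniform integrability, equation (19) is also an asymptotic upper bound for the gap with $F_{\rm bethe}$.

Now replace $1/4$ in equation (3) by a constant $A>0$. With high probability, $\sup|W|=O(\delta n)+o(n)$. A nearly optimal response therefore has $\sum_i[D(B_i\|B_i^0)]_{\boldsymbol h}=O(\delta n)+o(n)$, where $B_i^0$ corresponds to $\Lambda=0$. By Pinsker's inequality, the average of its $\kappa_i$ is $\kappa_*+O(\sqrt\delta)+o(1)$. The modified correction thus raises the free energy by at least

$$
A\delta^2n\big(\kappa_*^2-O(\sqrt\delta)\big)-o(n).
$$

For $A>1/4$ and small $\delta$, this exceeds the gap in equation (19), so Theorem 1 would fail. For $A=1/4$, Theorem 1 shows that the mean error of the exchange per vertex is asymptotic to $\delta^2\kappa_*^2/4$, as $n\to\infty$ and then $\delta\to0$.

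## IV. Application to Bayesian Image Restoration

In the restoration model of [2], an original image $\boldsymbol I$ with finitely many intensity levels determines

$$
p_i=\mathcal N(I_i,\sigma^2),\qquad \phi_i(S,h)=-\frac{(S-h)^2}{2\sigma^2}.
$$

Suppose that the prior couples each pixel to at most $d$ others through $\psi_{ij}=\psi/d$, where $\psi$ is any fixed symmetric smoothness function. With indicator functions as the $g_k$, assumptions (A1) and (A2) hold with $\Delta=0$ and with $K$ independent of the image.

Theorems 1 and 2(a) then show that $F_{\rm RLBP}$, $[F_{\rm bethe}]_{\boldsymbol h}$, and $[F]_{\boldsymbol h}$ agree up to $o(n)$. The agreement is uniform over original images and over the shapes of the smoothing windows. It concerns free energies only, and we make no claim about the mean square error.

## V. Conclusion and Remarks

For weak independent Gaussian couplings on an arbitrary graph, we have shown that RLBP is an asymptotic lower bound on the averaged Bethe free energy and on the exact one. For nondegenerate fields of finitely many types, its error is extensive precisely when the total variance of the couplings is extensive. In the solvable case, the leading error is quadratic in the variance of the local response, so it can be small in simulations without vanishing.

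Some restriction on the couplings is necessary. Consider the Ising model on a triangle with a common coupling $J$ and fields $\mathcal N(0,\sigma^2)$. Point-mass beliefs give

$$
-[F_{\rm bethe}]_{\boldsymbol h}\ge3J+\sigma\sqrt{6/\pi}.
$$

On a cycle, the Bethe entropy is a sum of conditional entropies along the oriented edges. Together with equation (18), this gives

$$
-F_{\rm RLBP}\le3\ln2\cosh J+3\sigma^2/2 .
$$

For $J=2$ and $\sigma=1/2$, we obtain $F_{\rm RLBP}>[F_{\rm bethe}]_{\boldsymbol h}$. Disjoint triangles make this violation extensive.

Our results concern global minima and do not address the convergence of either message-passing iteration. They also leave two cases open. One is random regular graphs of fixed small degree. The other is interaction tables with correlated coefficients, as in the Potts glass, where the positivity argument of appendix B does not apply as written.

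## Appendix A: Proof of Lemma 1 and Equation (16)

Fix an edge $\{i,j\}$ and write $J^{kl}=J_{(i,k),(j,l)}$. Define

$$
\tilde\psi(S,S')=\sum_{k,l}J^{kl}\big(g_k(S)-m_{(i,k)}\big)\big(g_l(S')-m_{(j,l)}\big).
$$

Then $|\tilde\psi|\le\rho:=4\sum_{k,l}|J^{kl}|$. The contribution of this edge to $W-\frac12m^{\mathsf T}Jm$ is

$$
\tilde w=\max_{b_{ij}}\big\{\langle\tilde\psi,b_{ij}\rangle-D(b_{ij}\|b_i\otimes b_j)\big\}.
$$

Let $E_0$ denote expectation under $b_i\otimes b_j$. Since $E_0\tilde\psi=0$, the Gibbs variational principle and Hoeffding's lemma give

$$
0\le\tilde w\le\ln E_0e^{\tilde\psi}\le\rho^2/2.
$$

Summing over the edges proves equation (16).

If $\rho\le1/2$, then $(1+\tilde\psi)\,b_i\otimes b_j$ is a distribution with the required marginals. Its value and the upper bound $\ln E_0e^{\tilde\psi}$ agree to second order, so

$$
\tilde w=\tfrac12E_0\tilde\psi^2+O(\rho^3).
$$

For $\rho>1/2$, this estimate is immediate. The expected sum of the remainders is $O(nd^{-1/2})$ by (A1). Moreover,

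$$
E_0\tilde\psi^2=\sum_{k,l,k',l'}J^{kl}J^{k'l'}\operatorname{Cov}_{b_i}(g_k,g_{k'})\operatorname{Cov}_{b_j}(g_l,g_{l'}).
$$

If each product of couplings is replaced by its mean, the sum of $\frac12E_0\tilde\psi^2$ over the edges becomes $\frac14v^{\mathsf T}\Delta v+O(n/d)$.

For fixed $k,l,k',l'$, the centered products $\zeta_{ij}$ are independent over the edges, and $\sum\mathbb E\zeta_{ij}^2\le Cn/d$. Symmetrization and a union bound over sign vectors give

$$
\mathbb E\max_{\xi,\xi'\in[-1,1]^n}\Big|\sum_{i<j}\zeta_{ij}\xi_i\xi'_j\Big|\le C\Big(n\sum_{i<j}\mathbb E\zeta_{ij}^2\Big)^{1/2}\le Cnd^{-1/2}.
$$

This proves the bound on $\omega$.

For $\|\xi\|_2\le1$ and $\|\xi'\|_\infty\le1$, the centered Gaussian $\xi^{\mathsf T}\tilde J\xi'$ has variance at most $2K$. Its supremum is at most twice its maximum over a $1/2$-net of the sphere, of size at most $5^N$, and over the $2^N$ vertices of the cube. The expected supremum is therefore at most $C\sqrt n$. Together with $\|c\,\xi'\|_2\le K\sqrt N$, this proves equation (4). ∎

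## Appendix B: Proof of Lemma 2

Put $\eta=d^{-1/3}$. The set $\Delta[0,4]^N$ has Gaussian width at most $4\sqrt N\|\Delta\|_F\le Cnd^{-1/2}$. By Sudakov's inequality, it has an $\eta\sqrt n$-net with at most $\exp(Cn/(d\eta^2))=e^{C\eta n}$ points. It thus suffices to prove the bound with the maximum restricted to one nonempty cell

$$
\Omega=\{b\in\mathcal G^n:\ \|\Delta(x^2-w)\|_2\le\eta\sqrt n\},\qquad w\in[0,4]^N.
$$

On this cell,

$$
\xi^{\mathsf T}\Delta(x^2-w)=O(\eta n)\quad\text{whenever }\|\xi\|_\infty\le C.\tag{B1}
$$

Put $a=\Delta w$, which has nonnegative entries. Let $Y\sim\mathcal N(0,\frac12w^{\mathsf T}\Delta w)$ and the standard Gaussians $z_u$ be independent of each other and of $J$. In this appendix, $\mathbb E$ also averages over them. Define

$$
X_b=\tfrac12x^{\mathsf T}\tilde Jx+Y,\qquad X'_b=\sum_u\sqrt{a_u}\,z_ux_u,
$$

$$
\chi_b=-\sum_iD(b_i\|P_i)-\tfrac12a^{\mathsf T}(v+x^2).
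$$

By equation (B1), on $\Omega$ we have

$$
\Xi(b)=\tfrac12x^{\mathsf T}\tilde Jx+\chi_b+\tfrac14w^{\mathsf T}\Delta w+O(\eta n).
$$

Since $\mathbb Ee^Y=\exp(\frac14w^{\mathsf T}\Delta w)$, it follows that

$$
\mathbb E\exp\max_\Omega\Xi\le e^{C\eta n}\,\mathbb E\exp\max_\Omega(X+\chi).\tag{B2}
$$

For $b,b'\in\Omega$, with corresponding vectors $x,x'$, the difference of the covariances is

$$
\Gamma_{bb'}:=\mathbb EX_bX_{b'}-\mathbb EX'_bX'_{b'}=\tfrac12(w-xx')^{\mathsf T}\Delta(w-xx').
$$

We decompose

$$
w-xx'=\tfrac12(x-x')^2-\tfrac12(x^2-w)-\tfrac12(x'^2-w).
$$

The first vector has nonnegative entries, as does $\Delta$. The other two vectors are controlled by equation (B1). Hence,

$$
\Gamma_{bb'}\ge-C\eta n,\qquad\Gamma_{bb}\le C\eta n.\tag{B3}
$$

We have not required $\Delta$ to be positive semidefinite. This is why the graph can be arbitrary.

Put $\theta=\eta^{-1/2}\ge1$. For $s\in[0,1]$, define

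$$
\mathcal Z_s=\Big(\sum_{b\in\Omega}\exp\theta\big(\sqrt s\,X_b+\sqrt{1-s}\,X_b'+\chi_b\big)\Big)^{1/\theta},
$$

and let $\nu_b$ be the normalized weights in this sum. Gaussian integration by parts and equation (B3) give

$$
\frac{\mathrm d}{\mathrm ds}\mathbb E\mathcal Z_s=\frac12\mathbb E\Big[\mathcal Z_s\Big(\theta\sum_b\nu_b\Gamma_{bb}-(\theta-1)\sum_{b,b'}\nu_b\nu_{b'}\Gamma_{bb'}\Big)\Big]\le C\theta\eta n\,\mathbb E\mathcal Z_s .
$$

Integrating in $s$ and comparing each sum with its largest term, we obtain

$$
\mathbb E\exp\max_\Omega(X+\chi)\le e^{C\theta\eta n}\,|\mathcal G|^{n/\theta}\;\mathbb E\exp\max_\Omega(X'+\chi).\tag{B4}
$$

Extend the last maximum to all beliefs. It then separates over the vertices. By the Gibbs variational principle, the last expectation is at most

$$
\prod_i\mathbb E\sum_SP_i(S)\exp\sum_k\Big(\sqrt{a_u}\,z_u\big(g_k(S)-\mu_u\big)-\frac{a_u}2\big(g_k(S)-\mu_u\big)^2\Big)=1,
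$$

where $u=(i,k)$. Since $\theta\eta=1/\theta=d^{-1/6}$, equations (B2) and (B4) prove the lemma. ∎

## Appendix C: Proof of Lemma 3

We drop the vertex index. Let $B'=(1-\tau)B+\tau U$, and let $\Lambda$ be the minimizer in equation (1) for $Q'$, normalized by $\max\Lambda=0$. Equation (2) and the formula for the entropy of a mixture give

$$
G=\big[D(B'\|B^\Lambda)+(1-\tau)D(B\|B')+\tau D(U\|B')\big]_{\boldsymbol h}.
$$

By convexity of relative entropy,

$$
G\ge[D(B'\|B^\Lambda)]_{\boldsymbol h}+\tau D(U\|Q')\ge0.\tag{C1}
$$

Suppose that the second assertion fails for some $L$. There is then a sequence of responses with $\tau\to0$, $\kappa_k(B)\to0$ for some $k$, and $G<L\tau$. Passing to a subsequence, we may fix $k$ and the pair $(\phi,p)$.

Equation (C1) gives $D(U\|Q')\le L$, so the entries of $Q'$ stay bounded away from zero. Since

$$
C\ge s(Q')\ge-C+\|\Lambda\|_\infty\min_SQ'(S),
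$$

the multipliers are bounded, and a subsequence converges to some $\Lambda_*$.

Equation (C1) also gives $[D(B'\|B^\Lambda)]_{\boldsymbol h}\to0$. By Pinsker's inequality, $[\|B-B^{\Lambda_*}\|_1]_{\boldsymbol h}\to0$. Thus $\kappa_k(B^{\Lambda_*})=0$, which contradicts nondegeneracy. ∎
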